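\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15cm,23cm}, top=2cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbf{R}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}

\begin{document}
\title{ADMM with a slowly growing penalty finds a local minimizer of an $\ell_0$ composite minimization problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\emph{\textbf{Abstract}
Models that penalize $\|Kx\|_0$ are commonly solved by ADMM or by half-quadratic splitting. The standard theory of nonconvex ADMM needs $K$ to be surjective, which excludes image gradients and redundant frames. We show that no rank condition is needed if the penalties satisfy $\beta_k\to\infty$ and $\sum 1/\beta_k=\infty$. For a least squares loss with well-posed subproblems, both methods then converge to a local minimizer from every starting point. The result extends to nonsmooth convex losses, convex constraints and general $\ell_0$ composite terms, and no other nondecreasing schedule has this guarantee. A large constant penalty $\beta$ only brings the iterates within $O(\beta^{-1/2})$ of a local minimizer. This order is sharp: on one strongly convex problem in two variables, ADMM has an attracting cycle for every large $\beta$. For rank minimization, half-quadratic splitting with a slowly growing penalty can converge to a point that is not even critical.}

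\section{Introduction}
Counting the nonzero entries of a transformed signal is a basic way to model edges, outliers and misclassified samples. It underlies $\ell_0$ gradient smoothing \cite{Xu}, frame based restoration \cite{ZDL} and the Potts model \cite{SWD,SWFU}. We study the problem
\begin{equation}\label{model}
\min_{x\in\R^N} f(x):=f_1(x)+\|g(x)\|_0+\delta_X(x),\qquad g(x)=q(Kx),
\end{equation}
where $K\in\R^{P\times N}$ and $\delta_X$ is the indicator function of $X$. Our standing assumptions are:
\begin{itemize}
\item[(A1)] $X$ is nonempty, closed and convex; $f_1$ is convex and finite on an open convex set containing $X$; $q:\R^P\to\R^M$ is continuous and each $D_i:=\{y:q_i(y)=0\}$ is convex;
\item[(A2)] $f_1(x)+\|Kx\|^2$ has bounded sublevel sets in $X$;
\item[(A3)] $X$ is a polyhedron, or $K$ is injective.
\end{itemize}
Assumption (A1) is the setting of Feng and Wu \cite{FW}, with $X$ inside the domain of $f_1$. Typical choices are $q(y)=y$, group norms, and $q_i(y)=\max\{1-y_i,0\}$ for the $0/1$ loss. Assumptions (A2) and (A3) concern only the factorization of $g$, and both hold when $K$ is injective. For $f_1(x)=\frac12\|Ax-b\|^2$ and $X=\R^N$ they reduce to $\ker A\cap\ker K=\{0\}$.

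Given $(y^0,u^0)$, penalties $\beta_k>0$ and numbers $\theta_k\in[0,1]$, consider the iteration
\begin{equation}\label{alg}
\left\{
\begin{aligned}
x^{k+1}&\in\argmin_{x\in X}\ f_1(x)+\tfrac{\beta_k}{2}\|Kx-y^k+u^k\|^2,\\
z^{k+1}&=Kx^{k+1}+u^k,\\
y^{k+1}&\in\argmin_{y}\ \|q(y)\|_0+\tfrac{\beta_k}{2}\|y-z^{k+1}\|^2,\\
u^{k+1}&=\theta_k(z^{k+1}-y^{k+1}).
\end{aligned}\right.
\end{equation}
For nondecreasing penalties and $\theta_k=\beta_k/\beta_{k+1}$, this is the classical alternating direction method of multipliers (ADMM), with multiplier $\beta_ku^k$. For $\theta_k=0$ it is half-quadratic splitting, the alternating minimization used in \cite{Xu}.

When $g$ is the identity and $f_1$ is smooth, much is known. Hard thresholding and penalty decomposition reach local minimizers \cite{BD,LZ}, and many descent methods reach critical points \cite{ABS}. Feng and Wu \cite{FW} proved that the critical points of \eqref{model} are local minimizers, so the two conclusions coincide. To apply their theorem, however, one must first know that the algorithm approaches a critical point.

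For general $K$, the available results fall into three groups. The first keeps the penalty constant and controls the multipliers through a surjectivity or range condition \cite{LP,WYZ,BN,RX}. Such conditions fail for the two-dimensional gradient. In their place one can assume that the multiplier increments vanish \cite{WLW}, work under an error bound \cite{LYCM}, or pass to a relaxed model \cite{SXZ,BTW}. For problems built from finitely many convex pieces there are also local convergence theorems \cite{BaN,DT}.

The second group increases the penalty quickly, usually geometrically as in \cite{Xu}. Under $\sum\beta_k^{-1/2}<\infty$, the Potts ADMM iterates form a Cauchy sequence \cite{SWD,SWFU}; see also \cite{CCL}. These theorems do not assert that the limit is critical.

The third group increases the penalty cautiously. Nonsummable vanishing steps are classical in convex splitting \cite{Passty}. Yuan \cite{Yuan} uses growing penalties in a nonconvex proximal ADMM with a continuous block. For the least squares Potts model, Kiefer, Storath and Weinmann \cite{KSW} give a penalty method whose cluster points are local minimizers; it runs an inner loop up to a prescribed tolerance for each penalty.

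To our knowledge, it has remained open whether the plain iteration \eqref{alg} finds a local minimizer for arbitrary $K$, and which penalties make it do so. The same question arises for rank minimization, where the $y$-step thresholds singular values.

Section \ref{pos} shows that the right condition is
\begin{equation}\label{slow}
\beta_k\to\infty,\qquad \sum_k 1/\beta_k=\infty,
\end{equation}
for instance $\beta_k=k+1$. Section \ref{const} determines the accuracy of a constant penalty, and shows that taking it large for the problem at hand does not restore convergence. Section \ref{ranksec} gives a counterexample for the rank.

\section{Notations}
We write $L_f$ for the set of local minimizers of $f$, $B(p,r)$ for an open ball, and $N_D(y)$ for the normal cone of a convex set $D$, which is empty if $y\notin D$. For $y\in\R^P$ and $I\subseteq\{1,\dots,M\}$, let
$$
I(y):=\{i:y\in D_i\},\qquad D_I:=\bigcap_{i\in I}D_i,\qquad D_\emptyset:=\R^P .
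$$
The $D_i$ are closed, so $I(y)\subseteq I(p)$ for all $y$ near $p$. Put
$$
V:=KX,\qquad H(v):=\inf\{f_1(x):x\in X,\ Kx=v\},\qquad C(y):=V\cap D_{I(y)} .
$$
The function $H$ is convex and equals $+\infty$ outside $V$. A point $p\in V$ is called \emph{stationary} if it minimizes $H$ on the convex set $C(p)$. The set of stationary points is $\St$. There are finitely many sets $C(p)$, so $H(\St)$ is finite.

For a run of \eqref{alg} we abbreviate
$$
t_k:=1/\beta_k,\qquad v^k:=Kx^k,\qquad e^k:=z^k-y^k .
$$

\section{A slowly growing penalty leads to a local minimizer of $f$}\label{pos}

\begin{theorem}\label{main}
Let \eqref{slow} hold, and run \eqref{alg} from any starting point with any $\theta_k\in[0,1]$.
\begin{itemize}
\item[(a)] The sequence $(x^k)$ is bounded in each of the following cases:
\begin{itemize}
\item[(a1)] $X$ is bounded;
\item[(a2)] $g$ vanishes at some point of $X$, and $f_1$ has bounded sublevel sets in $X$;
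\item[(a3)] $X=\R^N$, $f_1(x)=\frac12\|Ax-b\|^2$, and the $D_i$ are polyhedra.
\end{itemize}
\item[(b)] If $(x^k)$ is bounded, then $f_1(x^k)$ converges and every cluster point of $(x^k)$ belongs to $L_f$.
\item[(c)] If $(x^k)$ is bounded, then it converges in each of the following cases:
\begin{itemize}
\item[(c1)] $f_1$ is strictly convex;
\item[(c2)] $X$ and the $D_i$ are polyhedra, and $f_1(x)=\varphi(Ax)+\pi(x)$, where $\ker A\cap\ker K=\{0\}$, $\pi$ is a maximum of finitely many affine functions, and $\varphi$ is finite and strictly convex on an open convex set containing $AX$.
\end{itemize}
\end{itemize}
Conversely, let $(\beta_k)$ be nondecreasing and violate \eqref{slow}. Then, for any $\theta_k\in[0,1]$, there are a problem $\frac\alpha2(x-b)^2+\|x\|_0$ on $\R$, with $\alpha>0$ and $K=1$, and a starting point for which $x^k$ does not converge to a local minimizer.
\end{theorem}

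Cases (a1), (a3) and (c2) give the following statement for the most common models.

\begin{corollary}\label{ls}
Let $f(x)=\frac12\|Ax-b\|^2+\|Kx\|_0+\delta_X(x)$, where $\ker A\cap\ker K=\{0\}$ and $X$ is $\R^N$ or a bounded box. With nondecreasing penalties satisfying \eqref{slow}, ADMM and half-quadratic splitting converge to a local minimizer of $f$ from every starting point.
\end{corollary}

We prepare the proof of the theorem with four lemmas. The first transfers the problem to the variable $v=Kx$. Its last assertion is one direction of \cite[Theorem 3.3]{FW}.

\begin{lemma}\label{H}
The set $V$ is closed, $H$ is finite and continuous on $V$, and the infimum defining $H$ is attained there. If $x\in X$, $f_1(x)=H(Kx)$ and $Kx\in\St$, then $x\in L_f$.
\end{lemma}
\begin{proof}
Closedness follows from (A3), and attainment from (A2). There is $\kappa$ such that, for all $x\in X$ and $v'\in V$, some $x'\in X$ satisfies $Kx'=v'$ and $\|x'-x\|\le\kappa\|v'-Kx\|$. This is clear for injective $K$, and it is Hoffman's error bound \cite{Hoffman} for polyhedral $X$. Since $f_1$ is continuous, $H$ is upper semicontinuous on $V$. If $v_j\to v$ in $V$, minimizers for $H(v_j)$ are therefore bounded by (A2). Their cluster points are feasible for $H(v)$, which gives lower semicontinuity.

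Now let $x$ be as stated and let $x'\in X$ be near $x$, so that $I(Kx')\subseteq I(Kx)$. If the two sets are equal, then $Kx'\in C(Kx)$ and $f_1(x')\ge H(Kx')\ge f_1(x)$. Otherwise the $\ell_0$ term increases by at least one, while $f_1$ changes by less than one. In both cases $f(x')\ge f(x)$.
\end{proof}

The $x$-step amounts to minimizing $H(v)+\frac{\beta_k}2\|v-y^k+u^k\|^2$ and then choosing a minimizer of $f_1$ in the fiber. Hence it is solvable and $f_1(x^k)=H(v^k)$. The $y$-step is solvable because $\|q(\cdot)\|_0$ is bounded and lower semicontinuous.

Each step of \eqref{alg} is a step for some convex problem, although that problem may change infinitely often. The next lemma records the resulting form of the Douglas--Rachford inequality \cite{LM,EB}.

\begin{lemma}\label{step}
For $k\ge1$ there is $\xi^{k+1}\in\partial H(v^{k+1})$ such that
\begin{gather}
e^k\in N_{D_{I(y^k)}}(y^k),\qquad \|z^{k+1}-v^{k+1}\|\le\|e^k\|\le\sqrt{2Mt_{k-1}},\label{small}\\
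z^{k+1}=y^k-t_k\xi^{k+1}=z^k-e^k-t_k\xi^{k+1}.\label{incr}
\end{gather}
Moreover,
\begin{equation}\label{fejer}
\|z^{k+1}-w\|^2\le\|z^k-w\|^2+2t_k\bigl(H(w)-H(v^{k+1})\bigr)\qquad\forall\,w\in C(y^k).
\end{equation}
\end{lemma}
\begin{proof}
Every $y\in D_{I(y^k)}$ has $\|q(y)\|_0\le\|q(y^k)\|_0$. Thus $y^k$ is the projection of $z^k$ onto $D_{I(y^k)}$. Comparing $y^k$ with the candidate $z^k$ gives $\frac{\beta_{k-1}}2\|e^k\|^2\le M$. Since $z^{k+1}-v^{k+1}=u^k=\theta_{k-1}e^k$, we obtain \eqref{small}. Equation \eqref{incr} is the optimality condition for $v^{k+1}$.

Let $w\in C(y^k)$ and $s:=y^k+u^k$. By \eqref{small}, $\ip{e^k}{y^k-w}\ge0$. As $0\le\theta_{k-1}\le1$, this implies $\ip{u^k}{y^k-w}\ge0$ and $\|s-w\|\le\|z^k-w\|$. Therefore
\begin{align*}
t_k\bigl(H(w)-H(v^{k+1})\bigr)&\ge\ip{y^k-z^{k+1}}{w-z^{k+1}+u^k}\\
&=\ip{s-z^{k+1}}{w-z^{k+1}}+\ip{u^k}{y^k-w}\\
&\ge\tfrac12\|z^{k+1}-w\|^2-\tfrac12\|s-w\|^2,
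\end{align*}
and \eqref{fejer} follows.
\end{proof}

\begin{lemma}\label{bdd}
Suppose that $\beta_k\ge\beta_*>0$ and $\sum t_k=\infty$. In cases (a1)--(a3), the sequences $(z^k)$ and $(x^k)$ are bounded. In case (a2), $z^k$ eventually lies in a ball that depends only on the problem and on $\beta_*$.
\end{lemma}
\begin{proof}
By \eqref{small}, $z^k-y^k$ and $z^k-v^k$ are bounded. If $(v^k)$ is bounded, then so is $f_1(x^k)=H(v^k)$, and (A2) bounds $(x^k)$. It thus suffices to bound $(z^k)$. Case (a1) is immediate.

In case (a2), take $w\in V$ with $q(w)=0$. It belongs to every $C(y^k)$. The set $\{H\le H(w)+1\}$ is bounded, so its closed $\sqrt{2M/\beta_*}$-neighborhood lies in some ball $B(w,\rho)$. Either $v^{k+1}$ belongs to that set, or the last term of \eqref{fejer} is at most $-2t_k$. Hence
$$
\|z^{k+1}-w\|^2\le\max\{\rho^2,\ \|z^k-w\|^2-2t_k\},
$$
which proves both assertions.

In case (a3), $H$ is a nonnegative convex quadratic on the subspace $V$. Write its gradient on $V$ as $Qv+\gamma$, with $Q$ positive semidefinite and $\gamma\in\ran Q$. If $(z^k)$ is unbounded, there are indices $k_j$ and a unit vector $p\in V$ with
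$$
R_j:=\|z^{k_j}\|=\max_{1\le k\le k_j}\|z^k\|\to\infty,\qquad z^{k_j}/R_j\to p.
$$
Any vector $s$ with $\|s\|\le R_j+O(1)$ and $\ip sp\ge\ip{z^{k_j}}p$ has the form $R_j(p+o(1))$, uniformly as $j\to\infty$. For large $j$ we show by backward induction that
\begin{equation}\label{back}
\ip{z^k}p\ge\ip{z^{k_j}}p\qquad(1\le k\le k_j).
\end{equation}
Assume this for $k+1$. Then $v^{k+1}=R_j(p+o(1))$. The number $\ip{\xi^{k+1}}p=\ip{Qv^{k+1}+\gamma}p$ is zero if $Qp=0$ and positive otherwise. By \eqref{incr}, $\ip{y^k}p\ge\ip{z^{k+1}}p$, and so $y^k=R_j(p+o(1))$ as well.

Describe the $D_i$ by finitely many inequalities $\ip ay\le\alpha$. An inequality that is active at $y^k$ has $\ip ap=o(1)$, hence $\ip ap=0$ for large $j$. The vector $e^k$ is a combination of such normals $a$, so $\ip{z^k}p=\ip{y^k}p$. This proves \eqref{back}. For $k=1$ it contradicts $R_j\to\infty$.
\end{proof}

The next lemma is the main step. It shows that \eqref{fejer} alone prevents the iterates from climbing through a level of $H$, even though $H(v^k)$ need not be monotone. We state it for a family of sequences, so that it can be used again in Section \ref{const}.

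An \emph{orbit} for a function $\tilde H:V\to\R$ is a sequence $(z^k,y^k,v^k,t_k)$ with $v^k\in V$, $t_k>0$ and $\sum t_k=\infty$ that satisfies \eqref{fejer} with $\tilde H$ in place of $H$. Its \emph{mesh} is $\sup_k(t_k+\|z^k-y^k\|+\|z^k-v^k\|)$.

\begin{lemma}\label{core}
Let $V$ and the finitely many $D_i$ be any closed convex sets, and let $H:V\to\R$ be convex and continuous. Let $H_j\to H$ uniformly on bounded subsets of $V$. For each $j$ take an orbit for $H_j$, and let $\Omega_j$ be the cluster set of its sequence $(v^k)$. Suppose that the orbits lie in a common ball and that their meshes tend to zero. Then
\begin{itemize}
\item[(i)] $\max_{\Omega_j}H-\min_{\Omega_j}H\to0$;
\item[(ii)] every cluster point of a sequence $p_j\in\Omega_j$ is stationary.
\end{itemize}
\end{lemma}
\begin{proof}
We omit the index $j$ from the orbits. For $p\in V$ choose $r(p)>0$ with $I(y)\subseteq I(p)$ on $B(p,2r(p))$. For large $j$, inequality \eqref{fejer} for $H_j$ then holds for all $w\in C(p)$ whenever $z^k\in B(p,r(p))$.

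\emph{Claim.} Let $p\in V\setminus\St$ and $0<r\le r(p)$. There is $\eta>0$ such that the following holds for large $j$. If $z^m\in B(p,r/3)$, then $H(v^l)<H(p)-\eta$ for some $l>m$. For the first such $l$, we have $z^k\in B(p,r)$ for $m\le k<l$.

Indeed, by convexity there is $w\in C(p)\cap B(p,r/3)$ with $H(w)=H(p)-2\eta$ for some $\eta>0$. Take $j$ so large that $|H_j-H|\le\eta/4$ at $w$ and along the orbit. We have $z^m\in B(w,2r/3)\subseteq B(p,r)$. By induction from $k=m$, as long as $H(v^{k+1})\ge H(p)-\eta$,
$$
\|z^{k+1}-w\|^2\le\|z^k-w\|^2-\eta t_k .
$$
During this time the orbit stays in $B(w,2r/3)$. Since $\sum t_k=\infty$, this cannot continue forever. The claim is proved.

Suppose that (i) fails. Along a subsequence there are fixed numbers $c,c'$ with
$$
\min_{\Omega_j}H<c<c'<\max_{\Omega_j}H .
$$
As $H(\St)$ is finite, we may take $c\notin H(\St)$. Each of these orbits has indices $m<n$, depending on $j$, such that
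$$
H(v^m)\le c,\qquad H(v^k)>c\quad(m<k\le n),\qquad H(v^n)>c'.
$$
Passing to a further subsequence, let $v^m\to p\in V$. Inequality \eqref{fejer} with $w=p$ gives $\|z^{m+1}-p\|^2\le\|z^m-p\|^2+O(t_m)\to0$. Hence $v^{m+1}\to p$ and $H(p)=c$, so $p\notin\St$. Choose $r\le r(p)$ with $H<c'$ on $V\cap B(p,2r)$. The index $l$ in the claim must exceed $n$. Therefore $z^n\in B(p,r)$, and $H(v^n)<c'$ for large $j$. This is a contradiction.

For (ii), suppose that $p_j\to p\notin\St$ along a subsequence, and take $\eta$ from the claim with $r=r(p)$. By (i), $\min_{\Omega_j}H\to H(p)$. For large $j$, the orbit thus satisfies $H(v^k)>H(p)-\eta$ for all large $k$. It also visits $B(p,r/3)$ infinitely often. This contradicts the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Part (a) is contained in Lemma \ref{bdd}.

\emph{Part (b).} Let $\Omega$ be the cluster set of $(v^k)$. The tails of the run are orbits for $H$, and their meshes tend to zero by \eqref{small}. Lemma \ref{core} shows that $H$ is constant on $\Omega$ and that $\Omega\subseteq\St$. Thus $f_1(x^k)=H(v^k)$ converges. A cluster point $\bar x$ satisfies $f_1(\bar x)=H(K\bar x)$ by continuity, so $\bar x\in L_f$ by Lemma \ref{H}.

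\emph{Part (c).} If $z^k\to p$ along a subsequence, then \eqref{fejer} with $w=p$ gives $z^{k+1}\to p$ along it. Hence $z^{k+1}-z^k\to0$, and $\Omega$ is connected. By (b), every cluster point $\bar x$ minimizes $f_1$ on two convex sets: the fiber $X\cap K^{-1}(K\bar x)$, and one of the finitely many sets $X\cap K^{-1}(D_I)$.

In case (c1), the second property makes $\Omega$ finite, hence a single point. The first property then determines $\bar x$.

In case (c2), all minimizers of $f_1$ on a convex subset of $X$ have the same image under $A$. So $A\bar x$ takes finitely many values and is determined by $K\bar x$. These values divide $\Omega$ into finitely many disjoint compact sets. By connectedness there is only one value $\bar a$, and $Ax^k\to\bar a$. Since $(K,A)$ is injective, it remains to prove that $\Omega$ is a single point.

Define $\Pi(Kx,Ax):=\pi(x)$ for $x\in X$, and $\Pi:=+\infty$ elsewhere. This is a polyhedral convex function, and $\Pi(\cdot,\bar a)$ is constant on $\Omega$ by (b). The pair $(v^{k+1},Ax^{k+1})$ minimizes $\varphi(a)+\Pi(v,a)+\frac{\beta_k}2\|v-y^k+u^k\|^2$. By the sum rule,
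\begin{equation}\label{subg}
(\xi^{k+1},\zeta)\in\partial\Pi(v^{k+1},Ax^{k+1})\quad\text{for some }\zeta .
\end{equation}
The subdifferential of a polyhedral convex function $\Psi$ is generated by its active pieces and constraints. It therefore takes finitely many values, and $\partial\Psi(s')\subseteq\partial\Psi(s)$ for $s'$ near $s$. Attach to each $v\in\Omega$ the tuple of sets
$$
\bigl(\partial\Pi(v,\bar a),\ (N_{D_I}(v))_I\bigr),
$$
and choose $p\in\Omega$ whose tuple is minimal under componentwise inclusion.

Suppose that $\Omega\ne\{p\}$. Take $r>0$ so small that $\Omega\not\subseteq B(p,2r)$ and that the local inclusions hold within distance $3r$ of $(p,\bar a)$ and of $p$, respectively. By minimality, every $w\in\Omega$ with $\|w-p\|\le r$ has the same tuple as $p$. A common subgradient at two points with equal function values is orthogonal to their difference. By \eqref{small} and \eqref{subg}, both $e^k$ and $\xi^{k+1}$ are therefore orthogonal to $w-p$ whenever $k$ is large and $\|z^k-p\|\le r$. For such $k$, \eqref{incr} gives
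$$
\ip{z^{k+1}-z^k}{w-p}=0 .
$$
Choose $m_j\to\infty$ with $z^{m_j}\to p$, and let $n_j$ be the first later index with $\|z^{n_j}-p\|>r$. Along a subsequence, $z^{n_j}\to w\in\Omega$ with $\|w-p\|=r$. Then $0=\ip{z^{n_j}-z^{m_j}}{w-p}\to r^2$, a contradiction.

\emph{The converse.} For $b>0$, the local minimizers of $\frac\alpha2(x-b)^2+\|x\|_0$ are $0$ and $b$. The $y$-step is hard thresholding at $\sqrt{2t_k}$.

Suppose first that $\sum t_k<\infty$. Take $\alpha=1$, $y^0>b>\sqrt{2t_0}$ and $u^0=0$. No iterate is thresholded, and
$$
x^k-b=(y^0-b)\prod_{l<k}(1+t_l)^{-1}
$$
has a positive limit.

Suppose next that $(\beta_k)$ is bounded, so that $t_k\downarrow t>0$. Put $\tau=\sqrt{2t}$, and choose $0<b<\tau$ and $\alpha$ with $t\alpha b>\tau$. For any starting point,
$$
z^{k+1}-y^k=t_k\alpha(b-x^{k+1}).
$$
If $x^k\to0$, then $\liminf(z^{k+1}-z^k)\ge t\alpha b-\tau>0$. This is impossible, because $z^{k+1}=x^{k+1}+u^k$ is bounded. If $x^k\to b$, then $z^{k+1}-y^k\to0$, so $y^k-u^k\to b$. Whenever $y^k\neq0$, we have $u^k=0$ and $|y^k|\ge\tau>b$. Thus $y^k=0$ eventually. It follows that $z^k\to0$ and $u^k\to0$, which contradicts $b>0$.
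\end{proof}

\emph{Remark.} The proof uses no constraint qualification, no bound on the multipliers $\beta_ku^k$, no Kurdyka--\L ojasiewicz inequality, and no finite identification of the support. The schedules of \cite{SWD,SWFU} and all geometric schedules have $\sum1/\beta_k<\infty$, so they fall under the converse. The theorem does not say which local minimizer is reached.

\emph{Remark.} Arguing at a crossing of a noncritical level is a known device for subgradient methods \cite{Nur,DDKL}, whose steps have order $t_k$. Here a step may have order $\sqrt{t_k}$, and \eqref{fejer} takes the place of a limiting differential inclusion. Case (a3) is in the spirit of Meshulam's boundedness theorem for products of projections \cite{Mesh}.

\emph{Remark.} Appending rows $E$ to $K$, on which $q$ does not depend, adds $\frac{\beta_k}2\|E(x-x^k)\|^2$ to the $x$-step. The theorem therefore covers proximal and linearized ADMM as well.

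\section{A constant penalty only reaches a neighborhood of $L_f$}\label{const}
The counterexample for bounded penalties in Theorem \ref{main} depends on the bound. For surjective $K$, a constant penalty suffices once it is large for the given problem \cite{LP}. We now show what remains of this for general $K$. In this section $q(y)=y$, $X=\R^N$, $\beta_k\equiv\beta$, and
\begin{equation}\label{quad}
f(x)=\tfrac12\|Ax-b\|^2+\|Kx\|_0\qquad\text{with $A$ injective.}
\end{equation}

\begin{theorem}\label{fixed}
\begin{itemize}
\item[(a)] For each problem \eqref{quad} there are $\kappa$ and $\bar\beta$ such that, for $\beta\ge\bar\beta$, every run of \eqref{alg} satisfies $\limsup_k\|x^k-\bar x\|\le\kappa\beta^{-1/2}$ for some $\bar x\in L_f$.
\item[(b)] There is a problem \eqref{quad} with $N=2$ and $A=I$ that has the following property. For every sufficiently large $\beta$, ADMM has a periodic orbit that attracts a nonempty open set of starting points. On this orbit $x^k$ is not constant, and its distance from $L_f$ is at least $\frac12\beta^{-1/2}$.
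\end{itemize}
\end{theorem}

\begin{proof}[Proof of (a)]
Here $H$ is a quadratic on $V=\ran K$ with positive definite Hessian $Q$, and $\St$ is finite. The iterate $x^k$ is a fixed affine function of $v^k$, and this function maps $\St$ into $L_f$. If (a) fails, there are runs with penalties $\beta^{(j)}\to\infty$ whose cluster sets $\Omega_j$ satisfy
$$
R_j\sqrt{\beta^{(j)}}\to\infty,\qquad R_j:=\min_{s\in\St}\max_{v\in\Omega_j}\|v-s\|.
$$
Write $t=1/\beta^{(j)}$. By Lemma \ref{bdd}, we may discard initial segments so that all runs lie in a common ball and have mesh $O(\sqrt t)$. Their steps $z^{k+1}-z^k$ are also $O(\sqrt t)$: use \eqref{incr} for the component in $V$ and \eqref{small} for the component in $V^\perp$.

By Lemma \ref{core}, the sets $\Omega_j$ approach the finite set $\St$. Since the steps are small, each run with large $j$ eventually stays near a single point of $\St$. Hence $R_j\to0$. After passing to a subsequence and discarding further initial segments, there is one $s\in\St$ such that $R_j=\max_{\Omega_j}\|v-s\|$, $\|v^k-s\|\le(1+1/j)R_j$ and $I(y^k)\subseteq I(s)$.

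Apply the map $v\mapsto(v-s)/R_j$, and mark the rescaled variables by hats. This map preserves $V$ and the hyperplanes $D_i$ with $i\in I(s)$; we drop the other hyperplanes. Dividing \eqref{fejer} by $R_j^2$ shows that the rescaled run, with step parameter $t/R_j$, is an orbit for
$$
H_j(v)=\ip\gamma v+\tfrac{R_j}2\ip{Qv}v,
$$
where $\gamma$ is the gradient of $H$ on $V$ at $s$. The rescaled meshes and steps tend to zero. Choose unit vectors $p_j$ in the rescaled cluster sets, and assume that $p_j\to p$. By Lemma \ref{core}, $p$ minimizes $\ip\gamma\cdot$ on the subspace $C(p)$. Therefore $\ip\gamma p=0$.

Put $\mu=\frac12\ip{Qp}p>0$. The rescaled points have norm at most $1+o(1)$. Hence there is $\eta>0$ such that, for large $j$, the inequality $\ip{\hat z^{k+1}}p\ge1-\eta$ forces $\hat v^{k+1}$ and $\hat y^k$ to be so close to $p$ that $\ip{Q\hat v^{k+1}}p\ge\mu$ and $I(\hat y^k)\subseteq I(p)$. In that case $e^k\perp p$, and \eqref{incr} yields
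$$
\ip{\hat z^{k+1}-\hat z^k}p=-t\ip{Q\hat v^{k+1}}p\le-t\mu .
$$
Thus $\ip{\hat z^{k+1}}p\le\max\{1-\eta,\ \ip{\hat z^k}p-t\mu\}$ for all $k$. It follows that $\limsup_k\ip{\hat z^k}p\le1-\eta$ for large $j$, which contradicts $\ip{p_j}p\to1$.
\end{proof}

\begin{proof}[Proof of (b)]
The orbit will consist of a slow drift, followed by four thresholding steps that throw the iterate back. Let
$$
\rho=(20,\,3202,\,201,\,-1843),\qquad r=(20,\,3201,\,122,\,1806),\qquad c=(1,\,1,\,17,\,1).
$$
The matrix $K$ has five groups of rows. For $i\le4$, group $i$ consists of $c_ir_i^2$ copies of the row $x\mapsto(x_1-\rho_ix_2)/r_i$. Group $5$ is the single row $x\mapsto\Gamma x_2$. We choose $\Gamma$ and $b$ below, independently of $\beta$. Put $W=K^TK$.

For a constant penalty, ADMM has $\theta_k=1$. Divide $x,y,z,u$ by $\tau=\sqrt{2/\beta}$, so that the threshold becomes $1$, and set $\eps=\tau/2$. Let $E_S$ be the coordinate projection onto the groups in $S$. If exactly these groups of $z$ are thresholded, then $u=E_Sz$, $y=z-u$, and the next iterate is
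\begin{equation}\label{TS}
x^+=(W+2\eps^2I)^{-1}\bigl(K^T(I-2E_S)z+\eps b\bigr),\qquad z^+=Kx^++E_Sz=:T_S^\eps z .
\end{equation}
With $P_\eps=K(W+2\eps^2I)^{-1}K^T$, the linear part of $T_S^\eps$ is
\begin{equation}\label{lin}
\tfrac12\bigl(I+(2P_\eps-I)(I-2E_S)\bigr).
\end{equation}
So every $T_S^\eps$ is nonexpansive, and $T_\emptyset^\eps$ is a strict contraction for $\eps>0$. Define affine maps $J_\eps$ (the jump) and $U_\eps$ (the drift) on $\R^2$ by
$$
KJ_\eps x=T^\eps_\emptyset T^\eps_{\{4\}}T^\eps_{\{3\}}T^\eps_{\{2\}}T^\eps_{\{1\}}Kx,\qquad KU_\eps x=T_\emptyset^\eps Kx .
$$

\emph{Step 1: the jump.} Take $\eps=0$ and start from $z=Kx^*$, where $x^*=(0,1)$. Let $\zeta_i/r_i$ be the common value of $z$ on group $i\le4$. In the limit $\Gamma\to\infty$, the least squares step \eqref{TS} keeps $x_2=1$ and becomes
$$
x_1^+=\frac1{20}\Bigl(\sum_{i\le4,\ i\notin S}c_i(\rho_i+\zeta_i)+\sum_{i\in S}c_i(\rho_i-\zeta_i)\Bigr),\qquad
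\zeta_i^+=x_1^+-\rho_i+\begin{cases}\zeta_i,&i\in S,\\0,&i\notin S.\end{cases}
$$
The five steps of the jump give the following values.
$$
\begin{array}{r|rrrr|c}
x_1&\zeta_1&\zeta_2&\zeta_3&\zeta_4&S\\ \hline
0&-20&-3202&-201&1843&\{1\}\\
2&-38&-3200&-199&1845&\{2\}\\
321&301&-6081&120&2164&\{3\}\\
-43&-63&-3245&-124&1800&\{4\}\\
-121&-141&-3323&-322&3522&\emptyset\\
-31&-51&-3233&-232&1812&\emptyset
\end{array}
$$
In every line, $|\zeta_i|<r_i$ for $i\in S$ and $|\zeta_i|>r_i$ for $i\notin S$, apart from the equality $|\zeta_1|=r_1$ in the first line. Groups $2,3,4$ stay strictly above the threshold on the segment from $(-31,1)$ to $x^*$. On this segment, group $1$ has absolute value $\ell(x):=x_2-x_1/20$, with $\ell(x^*)=1$ and $\ell(-31,1)=51/20$.

Fix $\Gamma>2$ so large that all these strict inequalities persist, with $J_0x^*$ in place of $(-31,1)$. We also require $x_2>1/2$ throughout, so that group $5$ is never thresholded, and $\ell(J_0x^*)>5/2$. Set
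$$
d:=x^*-J_0x^*,\qquad b:=Wd .
$$
Then $\ell(d)<-3/2$.

\emph{Step 2: candidate periodic points.} The matrix $I-J_0$ is invertible. Indeed, by \eqref{lin} each $T_S^0$ is the average of the identity and an orthogonal map, so it strictly shortens every vector that it does not fix. If $J_0x=x$, then $z=Kx$ is thus fixed by each $T^0_{\{i\}}$, $i\le4$. This means $(I-2P_0)E_{\{i\}}z=0$. Hence $x_1=\rho_ix_2$ for all $i\le4$, and $x=0$.

We have $U_\eps x=(I+O(\eps^2))x+\eps d+O(\eps^3)$. Uniformly for $n\eps\le3$, it follows that
$$
U_\eps^nJ_\eps x=(J_0+O(\eps))x+n\eps d+O(\eps).
$$
For small $\eps$ this map has a unique fixed point $p_n$, and $p_n=n\eps x^*+O(\eps)$. Also $p_{n+1}=U_\eps^nJ_\eps p_{n+1}+\eps d+O(\eps^2)$. Subtracting the equation for $p_n$ gives
$$
p_{n+1}-p_n=\eps x^*+O(\eps^2).
$$
Choose $n\le2/\eps$ with $\ell(p_n)<1\le\ell(p_{n+1})$. Then $p_n=x^*+O(\eps)$ and
\begin{equation}\label{trigger}
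1-\eps-O(\eps^2)\le\ell(p_n)<1 .
\end{equation}

\emph{Step 3: the candidate is an orbit of ADMM.} We check that thresholding selects the prescribed sets $S$ when $\eps$ is small. At $Kp_n$, group $1$ is strictly below the threshold by \eqref{trigger}. All other comparisons during the jump follow from Step 1 by continuity.

The drift points $U_\eps^lJ_\eps p_n$, $0\le l<n$, lie within $O(\eps)$ of the segment from $J_0x^*$ to $x^*$. So groups $2,\dots,5$ are strictly above the threshold there. Each drift step changes $\ell$ by $\eps\ell(d)+O(\eps^2)<-\frac32\eps$, and the last step ends at $p_n$. By \eqref{trigger}, every drift point has $\ell\ge1+\eps/2-O(\eps^2)>1$. Hence group $1$ is also strictly above the threshold.

We have obtained a periodic orbit on which all comparisons are strict. Since the maps $T_S^\eps$ are nonexpansive, every $z$ close enough to the orbit follows the same sets $S$ forever. Its distance from the orbit contracts over each period. As $z^1$ depends continuously on $(y^0,u^0)$, an open set of starting points is attracted.

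The table shows that $x^k$ is not constant on the orbit. In the original units, $\tau/2\le\|x^k\|\le O(\tau)$ there. Since $L_f$ is finite, the distance from $L_f$ is at least $\tau/2\ge\frac12\beta^{-1/2}$ for large $\beta$.
\end{proof}

\emph{Remark.} A single problem can defeat all constant penalties. Suppose that (b) holds for $\beta\ge\bar\beta$. Add a third variable with the terms $\frac\alpha2(x_3-b')^2+\|x_3\|_0$, where $0<b'<\sqrt{2/\bar\beta}$ and $\alpha b'>\sqrt{2\bar\beta}$. The iteration decouples, and the last argument in the proof of Theorem \ref{main} applies to $x_3$ for every $\beta\le\bar\beta$. Thus, for every $\beta>0$, there is an open set of starting points from which ADMM does not converge to a local minimizer.

\emph{Remark.} Other failures of nonconvex splitting are known, for feasibility problems \cite{BaN} and under a weakened error bound \cite{LYCM}. In the example above, the loss is a strongly convex quadratic, there are no constraints, and every local minimizer has a multiplier.

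\section{The splitting method for rank minimization}\label{ranksec}
Consider now $F(x)=F_1(x)+\rank G(x)$, where $G$ is an affine map into a space of matrices. Half-quadratic splitting reads
\begin{equation}\label{svt}
x^{k+1}=\argmin_x\ F_1(x)+\tfrac{\beta_k}2\|G(x)-Y^k\|_F^2,
\end{equation}
where $Y^k$, for $k\ge1$, is obtained from $G(x^k)$ by deleting the singular values below $\sqrt{2t_{k-1}}$. By \cite[Example 4.4]{FW}, a critical point of $F$ may fail to be a local minimizer. One might still hope that \eqref{slow} forces the limit to be critical. It does not.

\begin{example}\label{rankex}
Let $b=(\frac12,\frac12)$, $\beta_k=k+k_0$, and
$$
G(x)=\begin{bmatrix}1&2x_2\\x_2&0\\x_1&0\end{bmatrix},\qquad F_1(x)=\tfrac12\|G(x)-G(b)\|_F^2 .
$$
For every large $k_0$, iteration \eqref{svt} converges to $0$ from a nonempty open set of starting points. The point $0$ is not a critical point of $F$.
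\end{example}
\begin{proof}
We have $\rank G(x)=1+\|x_2\|_0$. So $F-1$ has the form \eqref{model}, and its critical points are local minimizers by \cite[Theorem 3.1]{FW}. Since $F(x_1,0)<F(0)$ for small $x_1>0$, the origin is not critical.

Let $\sigma_1\ge\sigma_2$ be the singular values of $G(x)$. Then $\sigma_1\ge1$ and $\sigma_1^2\sigma_2^2=4x_2^2(x_1^2+x_2^2)$. Near $0$, the function $\sigma_1^2=1+O(\|x\|^2)$ is analytic, and hence so is $\psi:=\frac12\sigma_2^2$. The linear part $K$ of $G$ satisfies $K^*K=W:=\mathrm{diag}(1,5)$. If $Y$ is the rank one truncation of $G(x)$, then $\nabla\psi(x)=K^*(G(x)-Y)$. Whenever $Y^k$ is this truncation, \eqref{svt} therefore becomes
\begin{equation}\label{phi}
x^{k+1}=\frac{\Phi(x^k)+t_kb}{1+t_k},\qquad\Phi(x):=x-W^{-1}\nabla\psi(x).
\end{equation}
On the convex cone $\Lambda=\{x:|x_1|\le x_2\}$,
$$
\Phi(x)=\Bigl(x_1-4x_1x_2^2,\ \ x_2-\tfrac15(8x_2^3+4x_1^2x_2)\Bigr)+O(x_2^5).
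$$
Consequently $|\Phi_1(x)|\le\Phi_2(x)\le x_2-x_2^3$ for all small $x\in\Lambda$.

Let $k_0$ be large, and suppose that $x^k\in\Lambda$ and $x^k_2\le t_k^{1/3}$. Then $\sigma_2^2\le8t_k^{4/3}<2t_{k-1}<\sigma_1^2$, so \eqref{phi} applies. As $b\in\Lambda$, we get $x^{k+1}\in\Lambda$. Since $s-s^3$ is increasing near zero,
$$
x_2^{k+1}\le t_k^{1/3}-t_k+\tfrac12t_k\le t_{k+1}^{1/3},
$$
where the last step uses $t_k^{1/3}-t_{k+1}^{1/3}\le\frac13t_k^{4/3}$. By induction, $x^k\to0$ whenever $|x_1^1|<x_2^1<t_1^{1/3}$. The affine map $Y^0\mapsto x^1$ is onto, so this condition defines a nonempty open set of starting points.
\end{proof}

The objective in this example is itself an $\ell_0$ composite function. If it is split by $y=x_2$, Corollary \ref{ls} gives convergence to a local minimizer with the same penalties. The failure is therefore caused by the singular value step, which projects onto a nonconvex set.

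\section{Conclusion}
For $\ell_0$ composite problems, ADMM and half-quadratic splitting need no surjectivity to reach a local minimizer. Among nondecreasing schedules, this is guaranteed exactly when the penalties tend to infinity and their reciprocals are not summable. With a strongly convex least squares loss, a constant penalty $\beta$ has worst-case accuracy of order $\beta^{-1/2}$. The guarantee does not extend to rank minimization.

\end{document}
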